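# A short convergence proof for a split feasibility iteration in real Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ezeora and Bazuaye studied an iteration for the split feasibility problem determined by a Lipschitz, strictly pseudo-nonspreading map and a uniformly asymptotically regular, asymptotically nonexpansive semigroup. Assuming solvability, a bound on the step size and a summability condition on the Lipschitz constants of the semigroup, they proved weak convergence, and strong convergence when one member of the semigroup is semi-compact. We give a short, self-contained proof of their theorem from two inequalities, each obtained by expanding a square in a definition. The proof needs neither the semigroup law nor continuity of the pseudo-nonspreading map. After a change in one estimate, it also covers a self-adaptive step size rule.

## 1 Introduction

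Let $A:H_1\to H_2$ be a bounded linear map between real Hilbert spaces, with adjoint $A^*$. Given nonempty closed convex sets $C\subset H_1$ and $Q\subset H_2$, the *split feasibility problem* of Censor and Elfving [1] asks for a point $p$ with

$$p\in C\quad\text{and}\quad Ap\in Q. \tag{1.1}$$

Byrne [2] treated it by the $CQ$ algorithm

$$x_{n+1}=P_C\big(x_n-\gamma A^*(I-P_Q)Ax_n\big), \tag{1.2}$$

in which $P_C$ and $P_Q$ are metric projections. Censor and Segal [3] took $C$ and $Q$ to be fixed point sets of directed operators, and Moudafi [4] passed to demicontractive maps. For that class, Cui and Wang [5] gave a direct convergence proof with steps independent of $\|A\|$, and Berinde and Saleh [6] gave a reduction to the quasi-nonexpansive case. These two proofs concern one fixed map on each space and take demiclosedness as a hypothesis.

Strictly pseudo-nonspreading maps are due to Osilike and Isiogugu [7]. Cholamjiak and Shehu [8] considered (1.1) when $C$ is the common fixed point set of a semigroup. Ezeora and Bazuaye combined the two settings in the following theorem, whose terms are defined in Section 2.

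**Theorem 1.1** (Ezeora and Bazuaye [9, Theorem 3.1]). *Suppose that $A\ne0$, that $T:H_2\to H_2$ is Lipschitz and $\lambda$-strictly pseudo-nonspreading, and that $\{S(t):t\ge0\}$ is a uniformly asymptotically regular, asymptotically nonexpansive semigroup on $H_1$ with bounded measurable Lipschitz function $L$. Assume that*

$$\mathcal D:=\{p\in H_1:\ S(t)p=p\text{ for all }t\ge0,\ \ TAp=Ap\}\neq\emptyset. \tag{1.3}$$

*Choose positive numbers $t_n$ with*

$$t_n\to\infty,\qquad \sum_{n=1}^\infty\big(L^2(t_n)-1\big)<\infty, \tag{1.4}$$

*and put $M=\sup_nL(t_n)$. For $\beta\in(0,1)$, $0<\gamma<\frac{1-\lambda}{M\|A\|^2}$ and $x_1\in H_1$, define*

$$\begin{cases}u_n=x_n+\gamma A^*(T-I)Ax_n,\\ x_{n+1}=(1-\beta)u_n+\beta S(t_n)u_n.\end{cases} \tag{1.5}$$

*Then $\{x_n\}$ converges weakly to a point of $\mathcal D$. The convergence is strong if some $S(t_*)$ is semi-compact.*

The argument in [9] is the only earlier proof of this theorem that we know. It imports the sequence lemma of Tan and Xu [10], the demiclosedness theorem of Chang, Cho and Zhou [11] for uniformly convex spaces, a second demiclosedness theorem from [7], and Opial's property [12]. It also establishes the auxiliary limits

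$$u_n-x_n\to0,\qquad x_{n+1}-x_n\to0,\qquad u_n-S(t)u_n\to0\quad(t\ge0). \tag{1.6}$$

Our aim is to prove Theorem 1.1 in full without invoking these four results or any of the limits (1.6). Two observations shorten the work.

First, the metric condition on each operator can be written as one inequality for its residual, in two free points. Taking one of the points to be a solution gives the descent estimate. Taking it to be a weak cluster point identifies that point as a solution. So the same two inequalities serve for both halves of the proof.

Second, uniform asymptotic regularity makes $S(t_n)u_n$ an approximate fixed point of every $S(t)$ as soon as $\{u_n\}$ is bounded. In [9] this property is transferred to $u_n$, which is then compared with $x_n$. We compare $S(t_n)u_n$ directly with the *next* iterate $x_{n+1}$. Their distance is already controlled by the descent estimate, so no transfer is needed.

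The underlying techniques are classical. The descent estimates in Step 1 below follow [4, 5, 9], in the inner product form used by Măruşter [13]. Rescaling by an infinite product is a standard device for almost monotone sequences (see [14]). Taking weak limits in a monotonicity inequality is familiar from the demiclosedness principle of Browder [15]. Proving that a point is fixed by showing that its orbit converges to it is customary for asymptotically nonexpansive maps (see [16, 17]). The uniqueness argument in Step 3 is the usual Hilbert space form of Opial's [12]. Our contribution is the shorter proof and the removal of the hypotheses that it does not use.

## 2 Preliminaries

Throughout, $H$ is a real Hilbert space, and $\rightharpoonup$ and $\to$ stand for weak and norm convergence. We use three basic facts about weak convergence. Bounded sequences have weakly convergent subsequences. Bounded linear maps preserve weak convergence. Finally, $\langle a_n,b_n\rangle\to0$ whenever $a_n\rightharpoonup0$ and $\{b_n\}$ converges in norm.

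**Definition 2.1.** Let $\lambda\in[0,1)$. A map $T:H\to H$ is *$\lambda$-strictly pseudo-nonspreading* if, for all $y,z\in H$,

$$\|Ty-Tz\|^2\le\|y-z\|^2+\lambda\|(I-T)y-(I-T)z\|^2+2\langle y-Ty,\,z-Tz\rangle.$$

**Definition 2.2.** A map $U:H\to H$ is *semi-compact* if every sequence $\{y_n\}$ with $y_n-Uy_n\to0$ has a norm convergent subsequence.

**Definition 2.3.** A family $\{S(t):t\ge0\}$ of maps from $H$ to $H$ is

(i) *asymptotically nonexpansive*, with Lipschitz function $L:[0,\infty)\to[1,\infty)$, if $L(t)\to1$ as $t\to\infty$ and

$$\|S(t)y-S(t)z\|\le L(t)\|y-z\|\qquad(t\ge0,\ y,z\in H);$$

(ii) *uniformly asymptotically regular* if, for every $s\ge0$ and every nonempty bounded $B\subset H$,

$$\lim_{t\to\infty}\ \sup_{y\in B}\|S(t)y-S(s)S(t)y\|=0;$$

(iii) a *semigroup* if $S(0)=I$, $S(s+t)=S(s)S(t)$ for all $s,t\ge0$, and each orbit $t\mapsto S(t)y$ is continuous.

The normalization $L\ge1$ is the one adopted in [9, Definition 2.5].

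For $T$ as in Definition 2.1 and $S(t)$ as in Definition 2.3(i), put $R=I-T$ and $R_t=I-S(t)$. Substitute $Ty-Tz=(y-z)-(Ry-Rz)$ in the defining inequality and expand the square, and do the same for $S(t)$. This gives, for all $y,z$,

$$(1-\lambda)\|Ry-Rz\|^2\le2\langle y-z,\,Ry-Rz\rangle+2\langle Ry,Rz\rangle, \tag{2.1}$$

$$\|R_ty-R_tz\|^2\le2\langle y-z,\,R_ty-R_tz\rangle+\big(L^2(t)-1\big)\|y-z\|^2. \tag{2.2}$$

## 3 Main Result

We state the theorem without the hypotheses of Theorem 1.1 that the proof does not need.

**Theorem 3.1.** *Let $A:H_1\to H_2$ be a nonzero bounded linear map between real Hilbert spaces, and let $T:H_2\to H_2$ be $\lambda$-strictly pseudo-nonspreading. Let $\{S(t):t\ge0\}$ be a uniformly asymptotically regular, asymptotically nonexpansive family on $H_1$ with Lipschitz function $L$. Assume (1.3), let $t_n>0$ satisfy (1.4), and define $\{x_n\}$ by (1.5) with*

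$$x_1\in H_1,\qquad 0<\beta\le1,\qquad 0<\gamma<\frac{1-\lambda}{\|A\|^2}.$$

(A) *The sequence $\{x_n\}$ converges weakly to some $p\in\mathcal D$.*

(B) *If some $S(t_*)$ is semi-compact, then $x_n\to p$.*

*Proof.* Put $r_n=RAx_n$, $d_n=R_{t_n}u_n$ and $v_{n+1}=S(t_n)u_n$. Then (1.5) reads

$$u_n=x_n-\gamma A^*r_n,\qquad x_{n+1}=u_n-\beta d_n=v_{n+1}+(1-\beta)d_n.$$

**Step 1.** *For each $q\in\mathcal D$ the limit $\lim\|x_n-q\|$ exists. Moreover,*

$$RAx_n\to0,\qquad x_n-v_n\to0,\qquad R_tv_n\to0\quad(t\ge0). \tag{3.1}$$

Let $q\in\mathcal D$ and $c=\gamma(1-\lambda-\gamma\|A\|^2)>0$. By (2.1) with $(y,z)=(Ax_n,Aq)$,

$$\begin{aligned}\|u_n-q\|^2&=\|x_n-q\|^2-2\gamma\langle Ax_n-Aq,r_n\rangle+\gamma^2\|A^*r_n\|^2\\&\le\|x_n-q\|^2-c\|r_n\|^2.\end{aligned} \tag{3.2}$$

By (2.2) with $t=t_n$ and $(y,z)=(u_n,q)$, and since $1+\beta(L^2(t_n)-1)\le L^2(t_n)$,

$$\begin{aligned}\|x_{n+1}-q\|^2&=\|u_n-q\|^2-2\beta\langle u_n-q,d_n\rangle+\beta^2\|d_n\|^2\\&\le L^2(t_n)\|u_n-q\|^2-\beta(1-\beta)\|d_n\|^2.\end{aligned} \tag{3.3}$$

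By (1.4), the products $w_n=\prod_{k\ge n}L^2(t_k)\ge1$ are finite and tend to $1$. Multiplying (3.3) by $w_{n+1}$ and using (3.2), we get

$$w_{n+1}\|x_{n+1}-q\|^2+c\|r_n\|^2+\beta(1-\beta)\|d_n\|^2\le w_n\|x_n-q\|^2.$$

Thus $w_n\|x_n-q\|^2$ decreases to a limit. Hence $\|x_n-q\|$ converges, $r_n\to0$, and $x_{n+1}-v_{n+1}=(1-\beta)d_n\to0$. In particular $\{x_n\}$ and $\{v_n\}$ are bounded, and so is $\{u_n\}$ by (3.2). Since $t_n\to\infty$, uniform asymptotic regularity gives $R_tv_{n+1}=R_tS(t_n)u_n\to0$.

**Step 2.** *If $x_{n_j}\rightharpoonup p$ along a subsequence, then $p\in\mathcal D$.*

We have $Ax_{n_j}\rightharpoonup Ap$ and $v_{n_j}\rightharpoonup p$. Take $(y,z)=(Ax_{n_j},Ap)$ in (2.1) and, for fixed $t$, take $(y,z)=(v_{n_j},p)$ in (2.2). By (3.1), all the inner products on the right tend to $0$ as $j\to\infty$. Therefore

$$(1-\lambda)\|RAp\|^2\le0,\qquad \|R_tp\|^2\le\big(L^2(t)-1\big)\sup_{n\ge2}\|v_n-p\|^2.$$

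The first inequality says that $TAp=Ap$. The second shows that $S(t)p\to p$ as $t\to\infty$. For each $s\ge0$, continuity of $R_s$ and Definition 2.3(ii) with $B=\{p\}$ now give

$$R_sp=\lim_{t\to\infty}R_sS(t)p=0.$$

So $p\in\mathcal D$.

**Step 3.** *Conclusions* (A) *and* (B) *hold.*

Let $p$ and $p'$ be weak limits of subsequences of $\{x_n\}$. By Steps 1 and 2, the sequence

$$2\langle x_n,p-p'\rangle=\|x_n-p'\|^2-\|x_n-p\|^2+\|p\|^2-\|p'\|^2$$

converges. Computing its limit along the two subsequences gives $\langle p,p-p'\rangle=\langle p',p-p'\rangle$, so $p=p'$. The bounded sequence $\{x_n\}$ thus has exactly one weak subsequential limit $p$, and $p\in\mathcal D$. This proves (A).

Suppose $S(t_*)$ is semi-compact. By (3.1), a subsequence of $\{v_n\}$, and hence of $\{x_n\}$, converges in norm. Its limit must be $p$. As $\lim\|x_n-p\|$ exists, it equals $0$. This proves (B). $\square$

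**Corollary 3.2.** *Theorem 1.1 holds.*

*Proof.* Since $M\ge1$, the bound on $\gamma$ in Theorem 1.1 implies the one in Theorem 3.1. The remaining hypotheses of Theorem 3.1 are contained in those of Theorem 1.1. $\square$

## 4 Application to Self-Adaptive Step Sizes

Ezeora and Bazuaye give a second, separate convergence proof for steps chosen without knowing $\|A\|$ [9, Theorem 5.2]. In the proof above, the formula for $u_n$ is used only to obtain the bound in (3.2), so only that bound has to be checked again.

**Theorem 4.1.** *Let $A$, $T$, $\{S(t)\}$, $\mathcal D$, $\{t_n\}$ and $\beta$ satisfy the hypotheses of Theorem 3.1. Fix $\alpha\in[\lambda,1)$ and $\epsilon>0$. Replace the first line of (1.5) by*

$$u_n=x_n-\gamma_nA^*e_n,\qquad e_n=(1-\alpha)(I-T)Ax_n,$$

*where $\gamma_n\ge0$, and suppose that*

$$\epsilon\le\gamma_n\le\frac{\|e_n\|^2}{\|A^*e_n\|^2}-\epsilon\qquad\text{whenever }e_n\ne0. \tag{4.1}$$

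*Then conclusions* (A) *and* (B) *of Theorem 3.1 hold.*

*Proof.* Let $q\in\mathcal D$ and $r_n=RAx_n$. By (2.1),

$$2\langle x_n-q,A^*e_n\rangle\ge(1-\alpha)(1-\lambda)\|r_n\|^2\ge\|e_n\|^2.$$

If $e_n\ne0$, it follows that $A^*e_n\ne0$, so the quotient in (4.1) is defined, and $\|A^*e_n\|^2\le\|e_n\|^2/(\gamma_n+\epsilon)$. Expanding the square gives

$$\|u_n-q\|^2\le\|x_n-q\|^2-\frac{\gamma_n\epsilon}{\gamma_n+\epsilon}\|e_n\|^2\le\|x_n-q\|^2-\frac\epsilon2\|e_n\|^2.$$

This is also true if $e_n=0$. So the bound in (3.2) holds with $c=\epsilon(1-\alpha)^2/2$, and the rest of the proof of Theorem 3.1 applies unchanged. $\square$

For example, $\gamma_n=\|e_n\|^2/(2\|A^*e_n\|^2)$ satisfies (4.1) with $\epsilon=1/(2\|A\|^2)$ and can be computed without $\|A\|$. For $\alpha=\lambda$ this gives the step of Cui and Wang [5].

**Remark 4.2.** Condition (4.1) is the one used in the proof of [9, Theorem 5.2], with the endpoints allowed. The statement there displays the quotient without squares, but the squares are needed. Take $H_1=H_2=\mathbb R$, $A=4I$, $T=0$, $\lambda=\alpha=0$ and $S(t)=I$. The unsquared condition permits $\gamma_n=1/5$, which gives $x_{n+1}=-\frac{11}{5}x_n$.

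The proof in [9] also passes from $A^*e_n\to0$ to $u_n-x_n\to0$, although $\{\gamma_n\}$ is not assumed bounded. That inference is not needed here.

**Conclusion.** Both parts of the theorem of Ezeora and Bazuaye follow from (2.1) and (2.2), each applied once at a solution and once at a weak cluster point. The argument keeps solvability, uniform asymptotic regularity and (1.4), together with semi-compactness for strong convergence. It dispenses with the Lipschitz condition on $T$, the semigroup law, continuity in $t$ and the factor $M$ in the step size bound. It also admits $\beta=1$ and the steps (4.1).
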